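# Condition-free Boosting for Matrix-norm Regularization with Smooth Row Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting solves matrix-norm regularized problems with one weak-oracle call per rank-one term, at an $O(1/\epsilon)$ rate proportional to the curvature of the loss. We show that local optimization can remove this dependence. Consider $n\times m$ matrices and a regularizer built from any column norm and a $K$-smooth row norm ($K=1$ in the Euclidean case). In each round, our method prescribes the lengths of the dictionary columns and refits the codes by solving a convex problem exactly. For every nonnegative closed convex loss, it reaches $1+\epsilon$ times the optimal value after $\tilde O(Kn/\epsilon)$ calls to an exact oracle. This bound, including its logarithms, is independent of the loss, the regularization constant, the column norm and $m$. Totally corrective boosting can need $nm$ calls.

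In the worst case, any method needs $\Omega(n/\epsilon)$ terms for $K=1$ and small $\epsilon\ge1/n$, and $\Omega(Kn)$ terms at constant accuracy for $K$ up to exponential in $n$. For smooth losses we give an additive bound with an effective dimension in place of $n$. Finally, for differentiable convex losses and norms definable in an o-minimal structure, boosting with an exact oracle and local search run to stationarity terminates at an exact optimum.

## 1 Introduction

Many coding and factorization models seek a dictionary $U$ and codes $V$ that make a convex loss $L(UV)$ small. If the columns of $U$ are bounded in one norm, the rows of $V$ are penalized in another, and the dictionary size is left free, the problem is convex in $X=UV$ [1, 2, 3]. Boosting solves it by repeatedly asking a weak oracle for a new column. Beyond the trace norm, this oracle is often a semidefinite program or a hard nonconvex problem. The number of rounds therefore measures both an expensive part of training and the size of the learned dictionary.

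Zhang, Yu and Schuurmans [1] bounded the error after $k$ rounds by $4C_L/(k+2)$, where $C_L$ is a curvature constant of the loss. They conjectured that the $1/\epsilon$ rate cannot be improved. They also observed large speedups from interlacing boosting with local optimization of the factors, but proved only that this step preserves the rate.

The curvature constant is a real limitation. It is infinite for hinge losses and for constraints. For a smooth loss, its ratio to the optimal value can grow without bound as the regularization weakens. Later general analyses retain such a constant, with or without local search [4, 5, 6]. Faster rates for trace-norm and related problems use growth or complementarity conditions [7, 8, 9], and finite termination with local search has been proved under nondegeneracy [10]. Cutting-plane methods [11] depend only logarithmically on conditioning, and relative-scale methods [12] avoid it by rounding a convex body. Applied here, both pay for the dimension of a space of matrices.

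Our main result, in Section 2, is that $\tilde O(Kn/\epsilon)$ rounds give relative accuracy $\epsilon$ for *every* nonnegative closed convex loss and *every* column norm, provided the row norm is $K$-smooth. Here $n$ is the length of a single column. The reason is that refitting the codes lets a new column reduce the penalty while leaving $UV$ unchanged, so curvature never enters. This fails only when the column is poorly represented by the current dictionary, and a determinant bounds how often that happens. For smooth losses the same argument yields a dimension-free bound.

Section 3 gives lower bounds on the number of terms, valid for all algorithms. They confirm the conjecture of [1] in the worst case, even with unrestricted local search. Section 4 shows that on a fixed definable problem, the local search method of [1] nevertheless stops after finitely many rounds, without any nondegeneracy assumption. Section 5 treats multiview learning and compact dictionaries.

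Several ingredients are borrowed. Refitting all codes after each boosting step appears in [3], and multiplicative oracles in [13]. Prescribing the weights follows Wynn's method for experimental design [14]. Indeed, Euclidean rows with squared loss give a regularized A-optimal design problem. For A-optimal design, [15] rounds a given solution to $O(n/\epsilon)$ points, and [16] analyzes greedy and exchange methods on explicit candidate lists. Our initialization is that of [17]. The analysis combines the online-learning view of conditional gradients [18] with a log-determinant potential [19, 20].

We count oracle calls and terms, not arithmetic operations. The convex refits are assumed to be solved exactly, and their cost can depend on the loss. For the trace norm itself $n$ terms always suffice, so the interest of the main bound lies in other column norms.

**Notation** We write $\|\cdot\|^*$ for a dual norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm sp}$ for the Frobenius and spectral norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Logarithms are natural. Convex functions are assumed proper. The notation $\tilde O$ hides logarithms of $K$, $n$ and $1/\epsilon$ only.

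## 2 Boosting with Refitted Codes

Let $\mathcal B\subset\mathbb R^n$ be the unit ball of a column norm $\|\cdot\|_C$, let $\|\cdot\|_R$ be a row norm on $\mathbb R^m$, and let $\lambda>0$. An *ensemble* is a finite list of terms $(u_i,v_i)$ with $u_i\in\mathcal B$. Its value is

$$f=L\Big(\sum_i u_iv_i^\top\Big)+\lambda\sum_i\|v_i\|_R. \tag{1}$$

Minimizing (1) amounts to minimizing $F(X)=L(X)+\lambda\gamma(X)$, where the gauge $\gamma$ and its dual norm are

$$\gamma(X)=\min\Big\{\sum_i\|v_i\|_R: X=\sum_i u_iv_i^\top,\ u_i\in\mathcal B\Big\},\qquad \gamma^\circ(\Lambda)=\max_{u\in\mathcal B}\|\Lambda^\top u\|_R^*.$$

For $\alpha\in(0,1]$, an *$\alpha$-oracle* takes $\Lambda$ and returns $u\in\mathcal B$ with $\|\Lambda^\top u\|_R^*\ge\alpha\gamma^\circ(\Lambda)$. It is our only access to $\mathcal B$. We compete with $F_\alpha=L+(\lambda/\alpha)\gamma$, which equals $F$ for an exact oracle. The minima of $F$ and $F_\alpha$ are denoted $F^*$ and $F_\alpha^*$.

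**Assumption 1** *The loss $L:\mathbb R^{n\times m}\to\mathbb R\cup\{\infty\}$ is closed and convex. The row norm is $K$-smooth: $\omega(v)=\frac12\|v\|_R^2$ is differentiable and*

$$\omega(v+w)\le\omega(v)+\langle\nabla\omega(v),w\rangle+\tfrac K2\|w\|_R^2\quad\text{for all }v,w.$$

Necessarily $K\ge1$. The $\ell_p$ norm with $2\le p<\infty$ has $K=p-1$ [21].

### 2.1 The boosting algorithm

The local objective of [1] is

$$g(U,V)=L(UV)+\frac\lambda2\sum_i\big(\|U_{:i}\|_C^2+\|V_{i:}\|_R^2\big). \tag{2}$$

We minimize it over $V$ and set the column lengths by a fixed schedule.

A *design* $\pi$ is a finite list of pairs $(p_i,u_i)$ with $p_i>0$, $u_i\in\mathcal B$ and mass $|\pi|=\sum_ip_i\le1$. Write $Q(\pi)=\sum_ip_iu_iu_i^\top$, and let $c\pi$ denote the list with all weights multiplied by $c$. Fix a scale $S>0$. With $U_{:i}=\sqrt{Sp_i}\,u_i$, minimizing (2) over $V$ is equivalent to the convex *refit*

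$$\psi(\pi)=\min_{\{v_i\}}\ L\Big(\sum_iu_iv_i^\top\Big)+\frac{\lambda}{2S}\sum_i\frac{\|v_i\|_R^2}{p_i}. \tag{3}$$

Suppose that $Q(\pi)$ is invertible or that $L$ is differentiable. Then (3) is feasible and coercive, so it has a solution. Put $X=\sum_iu_iv_i^\top$. The subdifferential sum and chain rules [22, Theorems 23.8 and 23.9] give a *multiplier* $\Lambda$ with

$$-\Lambda\in\partial L(X),\qquad \Lambda^\top u_i=\frac{\lambda}{Sp_i}\nabla\omega(v_i)\quad\text{for all }i. \tag{4}$$

In the first case $\Lambda=(\lambda/S)Q(\pi)^{-1}\sum_iu_i\nabla\omega(v_i)^\top$. In the second, $\Lambda=-\nabla L(X)$.

> **Algorithm 1: Boosting with refitted codes.**
>
> **Require:** scale $S$, horizon $T$, initial design $\pi_0$.
>
> For $t=1,\dots,T$:
> 1. Set $\eta_t=2/(t+2)$ and $\bar\pi_t=(1-\eta_t)\pi_{t-1}$.
> 2. Solve (3) at $\bar\pi_t$, obtaining an ensemble and a multiplier $\Lambda_t$.
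> 3. Call the oracle on $\Lambda_t$ to get $u_t$. Set $\rho_t=\|\Lambda_t^\top u_t\|_R^*$.
> 4. If $\rho_t>\lambda$, form $\pi_t$ by appending $(\eta_t,u_t)$ to $\bar\pi_t$. Otherwise set $\pi_t=\bar\pi_t$.
>
> Solve (3) at $\pi_T$. Of the $T+1$ ensembles, return the one with the least value (1).

We use two initializations. The *empty start* takes $\pi_0=\emptyset$. The *spanning start* makes $n$ oracle calls. For $i=1,\dots,n$, it chooses $y_i\ne0$ orthogonal to $u^0_1,\dots,u^0_{i-1}$ and obtains $u_i^0$ by calling the oracle on $y_ie_1^\top$. It then sets $\pi_0=\{(1/n,u_i^0)\}_{i=1}^n$.

### 2.2 Rates of convergence

**Theorem 1 (Arbitrary convex losses)** *Under Assumption 1, run Algorithm 1 with an $\alpha$-oracle and the spanning start. Put*

$$N=Kn\log\frac{n(T+2)^2}{\alpha^2}.$$

*If $T\ge25N$, the returned value satisfies*

$$f\le F_\alpha(X^*)+\frac{320\,\lambda S\,N}{T}\qquad\text{for every }X^*\text{ with }\gamma(X^*)\le\alpha S. \tag{5}$$

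The proof is in Appendix A. Neither a curvature constant nor the initial loss appears in (5). For a nonnegative loss, a suitable scale $S$ can be found automatically (Appendix B).

**Corollary 1 (Relative accuracy)** *Suppose Assumption 1 holds and $L\ge0$. Let $0<\epsilon\le1$ and $\iota=\log\frac{2Kn}{\alpha\epsilon}$. An ensemble with $f\le(1+\epsilon)F_\alpha^*$ and $O(Kn\iota/\epsilon)$ terms can be found with*

$$O\big(Kn(\iota^2+\iota/\epsilon)\big)$$

*calls to an $\alpha$-oracle, and the same order of convex minimizations over the codes. The implied constants are absolute.*

For example, let $L$ be the indicator function of one matrix $X$. An exact oracle then produces an *exact* factorization of $X$ with $\tilde O(Kn/\epsilon)$ terms and cost at most $(1+\epsilon)\gamma(X)$.

For smooth losses, directions in which $\mathcal B$ is thin count for less. Define the *effective dimension*, known in [20] as the maximal information gain up to normalization, by

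$$\Gamma(\tau)=\sup_\pi\ \log\det\big(I+Q(\pi)/\tau\big).$$

**Assumption 2** *$L$ is differentiable and, for some $\beta>0$ and all $X,z,w$,*

$$L(X+zw^\top)\le L(X)+\langle\nabla L(X),zw^\top\rangle+\tfrac\beta2\|z\|_2^2\|w\|_R^2.$$

**Theorem 2 (Smooth losses)** *Under Assumptions 1 and 2, run Algorithm 1 with an $\alpha$-oracle and the empty start. Then (5) holds for $T\ge25N$, where now*

$$N=\max\Big\{1,\ 2K\,\Gamma\Big(\frac{K\lambda}{\beta S}\Big)\Big\}.$$

The algorithm needs to know neither $\beta$ nor $\Gamma$. Let $r_C=\max_{u\in\mathcal B}\|u\|_2$. Since $\operatorname{tr}Q(\pi)\le r_C^2$,

$$\Gamma(\tau)\le n\log\big(1+r_C^2/(n\tau)\big)\le r_C^2/\tau .$$

The last estimate gives the error $O((\lambda S+\beta r_C^2S^2)/T)$, whose second term is the usual curvature bound. The first estimate shows that $\beta$ enters only logarithmically.

**Extensions** Nonsmooth row norms can be handled by approximation. Suppose $\|v\|_R\le\|v\|_0\le\kappa\|v\|_R$ for a $K_0$-smooth norm $\|\cdot\|_0$. Define a norm $\tilde R$ by

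$$(\|y\|_{\tilde R}^*)^2=(\|y\|_R^*)^2+\epsilon(\|y\|_0^*)^2.$$

By the duality of strong convexity and smoothness, $\tilde R$ is $(2K_0\kappa^2/\epsilon)$-smooth. Also $\|v\|_{\tilde R}\le\|v\|_R\le\sqrt{1+\epsilon}\,\|v\|_{\tilde R}$, so the original oracle is an $(\alpha/\sqrt{1+\epsilon})$-oracle for $\tilde R$. Corollary 1, applied with $\tilde R$ and regularization constant $\lambda\sqrt{1+\epsilon}$, gives $f\le(1+\epsilon)^2F_\alpha^*$. For $\ell_\infty$ rows, taking $\|\cdot\|_0$ to be the $\ell_p$ norm with $p=2+\log m$ gives $K=O(\log(2m)/\epsilon)$.

## 3 Lower Bounds

A method that adds one term per round needs at least as many rounds as its output has terms, whatever local search it performs. We bound that number from below. The proofs are in Appendix C.

**Theorem 3 (Accuracy and dimension)** *Let $m=n$, let the row norm be Euclidean, and let $\mathcal B=\operatorname{conv}\{\pm(e_i+e_j)/\sqrt2:i<j\}$. For $0<\lambda\le1$, take $L(X)=\frac12\|X-(1+\lambda)I\|_F^2$. If $n\le k\le n^2/1152$, every ensemble with at most $k$ terms satisfies*

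$$f\ge\Big(1+\frac{n}{2304\,k}\Big)F^*.$$

Thus $\Omega(n/\epsilon)$ terms are necessary for $1/n\le\epsilon\le1/5000$. In this range Corollary 1 is optimal up to logarithms for Euclidean rows. The usual sparsity lower bounds for conditional gradients [23] concern fewer terms than the dimension. Theorem 3 concerns overcomplete dictionaries and holds for arbitrarily small $\lambda$. Its proof is in the spirit of lower bounds for graph sparsifiers [24].

The linear dependence on $K$ is also necessary.

**Proposition 1** *There are absolute constants $c,c'>0$ with the following property. For $n\ge1/c$ and every integer $2\le K\le e^{cn}$, there are a $K$-smooth row norm and a matrix $X^*$ such that, with the Euclidean column norm, every factorization of $X^*$ of cost at most $2\gamma(X^*)$ has at least $c'Kn$ terms.*

For Euclidean rows, the effective dimension is the right quantity for each individual column norm.

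**Proposition 2** *Fix any column norm and any $\lambda$ with $\Gamma(\lambda)\ge40$, and use Euclidean rows. There are $m$ and $X^*\in\mathbb R^{n\times m}$ with $\gamma(X^*)\le1$ such that, for $L(X)=\frac12\|X-X^*\|_F^2$, every ensemble with $f<F(X^*)+\lambda$ has more than*

$$\frac{\Gamma(\lambda)}{200\log(1+r_C^2/\lambda)}$$

*terms.*

On this instance, Theorem 2 with an exact oracle and $S=1$ reaches $F(X^*)+\lambda/2$ in $O(\Gamma(\lambda))$ rounds.

**Remark** Reweighting rank-one matrices cannot replace the refit. Take $\ell_1$ columns and Euclidean rows. Write $x=\operatorname{vec}(X)$ and use the classical chain quadratic

$$L(X)=(x_1-1)^2+\sum_{j<nm}(x_{j+1}-x_j)^2.$$

For these norms, a rank-one matrix selected by exact boosting is supported within the support of the gradient. After $k<nm$ totally corrective rounds, $x$ is therefore supported on its first $k$ coordinates, and Cauchy–Schwarz gives $L\ge1/(nm)$. On the other hand, the all-ones matrix shows that $F^*\le\lambda n\sqrt m$. For small $\lambda$, totally corrective boosting thus needs $nm$ rounds to reach $2F^*$. Corollary 1 needs $\tilde O(n)$.

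## 4 Local Optimization of Both Factors

Algorithm 1 can be combined with local search on the dictionary. After Step 4, one may replace $\pi_t$ by any design that has no larger mass, no larger $\psi$, and no smaller $\det(Q+\tau I)$. Here $\tau=0$ for Theorem 1 and $\tau=K\lambda/(\beta S)$ for Theorem 2. Every estimate in Appendix A survives such a replacement.

Unrestricted local search has a different benefit. A round of [1, Algorithm 2] calls an exact oracle, performs a line search, and then decreases (2) over both factors. Call $(U,V)$ *stationary* if each factor minimizes $g$ with the other held fixed. Every local minimizer is stationary, because $g$ is convex in each factor.

**Theorem 4 (Finite termination)** *Let $L$ be convex and differentiable. Suppose that $L$ and both norms are definable in one o-minimal structure over the real field. If every local search in [1, Algorithm 2] returns a stationary point without increasing $g$, then the algorithm reaches a minimizer of $F$ in finitely many rounds. For fixed dimensions and norms, and a definable family of such losses, the number of rounds is bounded uniformly over the family and over $\lambda>0$.*

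The proof is in Appendix D. Definability covers the squared and logistic losses, polyhedral and $\ell_p$ norms, and the multiview norm below [25]. No smoothness of the norms or uniqueness of the solution is needed. The theorem gives no polynomial bound on the number of rounds, and Theorem 3 shows that this number can be $\Omega(n^2)$.

## 5 Applications

**Multiple views** In the multiview model of [1], a column is divided into views $u^{(1)},u^{(2)},\dots$, the column norm is $\max_j\|u^{(j)}\|_2$, and the row norm is Euclidean. The oracle problem has the relaxation

$$\max\big\{\langle\Lambda\Lambda^\top,Z\rangle:\ Z\succeq0,\ \text{the diagonal block of each view has trace at most }1\big\}.$$

Given a solution $Z$, draw $\xi\sim\mathcal N(0,Z)$ and put $u_i=\sqrt{Z_{ii}}\operatorname{sign}(\xi_i)$. Then $u\in\mathcal B$, and Nesterov's inequality [26] states that $\mathbb E[uu^\top]\succeq\frac2\pi Z$. Repeated rounding therefore gives a $0.79$-oracle with arbitrarily small failure probability.

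For any number of views and any nonnegative closed convex loss, Corollary 1 now yields, with high probability,

$$f\le(1+\epsilon)\min_X\{L(X)+1.27\,\lambda\gamma(X)\}.$$

It solves $\tilde O(n/\epsilon)$ semidefinite programs of order $n$, regardless of the number $m$ of examples.

We do not use the zero-gap claim of [1, Section 4], which fails as stated. In problem (16) of [1], let both variables be scalars, and let the two coefficient vectors and the constant vector be planar unit vectors that sum to zero. The maximum is $4$, whereas the relaxation attains $9/2$ at their Gram matrix.

**Compact dictionaries** Let $\varepsilon_k$ be the least radius for which $2^k$ Euclidean balls cover $\mathcal B$.

**Corollary 2** *Suppose Assumptions 1 and 2 hold, the oracle is exact, and $\varepsilon_k\le Ek^{-1/2-\nu}$ for all $k\ge1$, where $\nu>0$. Suppose that $L$ has a minimizer $X^*$ with $\gamma(X^*)\le S$. For $0<\epsilon\le1$ and $T\ge320/\epsilon$, there is an explicit $\lambda$ for which Algorithm 1 with the empty start returns $X=\sum_iu_iv_i^\top$ satisfying*

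$$\sum_i\|v_i\|_R\le(1+\epsilon)S,\qquad L(X)-L(X^*)\le\frac{C_\nu\,\beta S^2E^2K^{2\nu}}{(\epsilon T)^{1+2\nu}}.$$

*The constant $C_\nu$ depends only on $\nu$.*

The proof is in Appendix B. The orthogonal greedy algorithm attains this exponent for squared error [27], but without a bound on its coefficients. Corollary 2 keeps their sum within $1+\epsilon$ of the budget $S$. It also covers general smooth losses and any number of outputs.

## 6 Conclusion and Outlook

With a smooth row norm, refitting the codes makes the number of boosting rounds independent of the conditioning of the problem. For Euclidean rows and nonnegative losses, the worst-case number of rounds is $\tilde\Theta(n/\epsilon)$ in the range of Theorem 3. Logarithmic gaps remain. Our lower bounds establish $n/\epsilon$ and $Kn$ separately, and not the full product $Kn/\epsilon$. It would also be useful to know how far the exact refit can be replaced by a few inexpensive steps.

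# Supplementary Material

## A Proof of Theorems 1 and 2

Replacing $L(X)$ by $L(SX)/(\lambda S)$ and dividing the codes by $S$ reduces both theorems to $\lambda=S=1$. This divides all values by $\lambda S$ and all multipliers by $\lambda$, and replaces $\beta$ by $\beta S/\lambda$. After this normalization, put $\tau=0$ for Theorem 1 and $\tau=K/\beta$ for Theorem 2. When $\tau=0$, the matrix $Q$ of every design in the algorithm is invertible, as the proof of Lemma 3 shows.

In the first two lemmas, $\{v_i\}$ solves (3) at $\pi$, with matrix $X$ and multiplier $\Lambda$. Write

$$b=\sum_i\frac{\|v_i\|_R^2}{p_i},\qquad D=L(X)+b,\qquad\text{so that}\quad\psi(\pi)=D-\frac b2.$$

**Lemma 1 (Duality)** *For all $Y$ and all $c>0$,*

$$D\le L(Y)+\langle\Lambda,Y\rangle,\qquad \psi(c\pi)\ge D-\frac{cb}2.$$

**Proof:** We have $\langle\nabla\omega(v),v\rangle=\|v\|_R^2$ and $\|\nabla\omega(v)\|_R^*=\|v\|_R$. Hence (4) gives $\langle\Lambda,X\rangle=b$ and $\|\Lambda^\top u_i\|_R^*=\|v_i\|_R/p_i$. The first claim is now the subgradient inequality. Applying it to $Y=\sum_iu_iw_i^\top$ gives

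$$L(Y)+\sum_i\frac{\|w_i\|_R^2}{2cp_i}\ge D+\sum_i\Big(\frac{\|w_i\|_R^2}{2cp_i}-\frac{\|v_i\|_R\|w_i\|_R}{p_i}\Big)\ge D-\frac{cb}2.\qquad\blacksquare$$

**Lemma 2 (Exchange)** *Let $\pi^+$ be $\pi$ with $(\eta,u)$ appended. Put $Q=Q(\pi)$, $\rho=\|\Lambda^\top u\|_R^*$ and $\ell=\eta\,u^\top(Q+\tau I)^{-1}u$. Then*

$$\psi(\pi^+)\le\psi(\pi)-\frac{\eta\rho^2}{2(1+K\ell)}.$$

**Proof:** Let $z=(Q+\tau I)^{-1}u$. Give the new column a code $w$, and replace each $v_i$ by $v_i-p_i(u_i^\top z)w$. The represented matrix becomes

$$X+(u-Qz)w^\top=X+\tau zw^\top.$$

The loss increases by at most

$$-\tau z^\top\Lambda w+\tfrac K2\,\tau\|z\|_2^2\|w\|_R^2.$$

For $\tau=0$ this holds because the matrix is unchanged. For $\tau>0$ it follows from Assumption 2 and $\beta\tau^2=K\tau$.

By $K$-smoothness and (4), the penalty on the old codes increases by at most

$$-(Qz)^\top\Lambda w+\tfrac K2\,(z^\top Qz)\|w\|_R^2.$$

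The new code costs $\|w\|_R^2/(2\eta)$. The three contributions sum to

$$-u^\top\Lambda w+\frac{1+K\ell}{2\eta}\|w\|_R^2.$$

Minimizing over $w$ proves the lemma. ∎

For the algorithm, write $Q_t=Q(\pi_t)$ and $\bar Q_t=(1-\eta_t)Q_{t-1}$. Let $\chi_t=1$ if $\rho_t>1$, and $\chi_t=0$ otherwise. Define

$$\ell_t=\chi_t\eta_t\,u_t^\top(\bar Q_t+\tau I)^{-1}u_t,\qquad\theta_t=\frac1{1+K\ell_t},\qquad A_t=\frac{(t+1)(t+2)}2.$$

Note that $A_0=1$, $A_t(1-\eta_t)=A_{t-1}$ and $A_t\eta_t=t+1$.

**Lemma 3 (Potential)** *For every $t\le T$,*

$$\sum_{j=1}^t(j+1)(1-\theta_j)\le(t+1)N.$$

**Proof:** Since $K\ge1$, we have $1-\theta_j\le K\ell_j/(1+\ell_j)\le K\log(1+\ell_j)$. The matrix determinant lemma gives

$$\log(1+\ell_j)=\log\det(Q_j+\tau I)-\log\det(\bar Q_j+\tau I). \tag{6}$$

*Case $\tau=0$.* Let $Y$ and $U_0$ have the columns $y_i$ and $u_i^0$ of the spanning start. The matrix $Y^\top U_0$ is triangular, and

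$$|y_i^\top u_i^0|\ge\alpha\max_{u\in\mathcal B}|y_i^\top u|>0.$$

Hence $Y$, $U_0$ and all the $Q_t$ are invertible. For the matrix $Q$ of any design, Hadamard's inequality gives

$$\det(Y^\top QY)\le\prod_iy_i^\top Qy_i\le\alpha^{-2n}\det(Y^\top U_0)^2.$$

Therefore

$$\det Q\le\alpha^{-2n}(\det U_0)^2=(n/\alpha^2)^n\det Q_0. \tag{7}$$

Summing (6) and using (7),

$$\sum_{j\le t}\log(1+\ell_j)=\log\det(A_tQ_t)-\log\det Q_0\le n\log(nA_T/\alpha^2)\le N/K.$$

The claim follows because $j+1\le t+1$.

*Case $\tau>0$.* The function $G(Q)=\log\det(I+Q/\tau)$ is concave and vanishes at $Q_0=0$. Thus (6) is at most $G(Q_j)-(1-\eta_j)G(Q_{j-1})$. Summation by parts gives

$$\sum_{j\le t}(j+1)\log(1+\ell_j)\le(t+1)G(Q_t)+\sum_{j=1}^{t-1}\frac{j+1}{j+3}G(Q_j)\le2t\,\Gamma(\tau).\qquad\blacksquare$$

**Proof of the theorems:** Fix $X^*$ with $\gamma(X^*)\le\alpha$ and $L(X^*)<\infty$. Add a constant to $L$ so that $F_\alpha(X^*)=1$. We may assume that every computed ensemble has value greater than $1$, since otherwise (5) holds already.

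Let $\psi_t=\psi(\bar\pi_t)$ and $\phi_t=\psi(\pi_t)$. Let $b_t$ and $D_t$ refer to the refit at $\bar\pi_t$. We use four inequalities:

$$\psi_t\le D_t\le L(X^*)+\rho_t\gamma(X^*)/\alpha\le\max\{1,\rho_t\}, \tag{8}$$

$$\psi_t\le(1-\eta_t)\phi_{t-1}+\eta_tD_t, \tag{9}$$

$$\phi_t\le\psi_t-\tfrac12\chi_t\eta_t\theta_t\rho_t^2, \tag{10}$$

$$D_t\le3\psi_t. \tag{11}$$

Inequality (8) is Lemma 1 with $Y=X^*$, combined with the oracle guarantee. Inequality (9) is Lemma 1 with $c=1/(1-\eta_t)$, and (10) is Lemma 2.

For (11), Cauchy–Schwarz gives $\sum_i\|v_i\|_R\le\sqrt{b_t}$. The ensemble of round $t$ thus has value at most $\psi_t-b_t/2+\sqrt{b_t}$. This value exceeds $1$, so

$$\psi_t>1+b_t/2-\sqrt{b_t}\ge b_t/4,$$

and $D_t=\psi_t+b_t/2\le3\psi_t$. Together, (9) and (11) give

$$(1-3\eta_t)\psi_t\le(1-\eta_t)\phi_{t-1}. \tag{12}$$

*Step 1: removing the initial loss.* Put $x_t=1/\max\{\phi_t,6\}$. For $t\ge4$ we have $\eta_t\le1/3$, and we claim that

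$$x_t\ge(1-3\eta_t)x_{t-1}+\eta_t\theta_t/2. \tag{13}$$

The right side is at most $1/6$, so (13) holds if $\phi_t\le6$. Otherwise $\psi_t\ge\phi_t>6$, and (8) gives $\rho_t\ge\psi_t$ and $\chi_t=1$. By (10), $\phi_t\le\psi_t(1-\eta_t\theta_t\psi_t/2)$, and hence

$$1/\phi_t\ge1/\psi_t+\eta_t\theta_t/2.$$

By (12), $1/\psi_t\ge(1-3\eta_t)x_{t-1}$. This proves (13).

Set $z_t=1-6x_t\in[0,1]$. Then (13) implies $z_t\le(1-\eta_t)z_{t-1}+3\eta_t(1-\theta_t)$. Multiply by $A_t$, sum from round $4$, and apply Lemma 3 to get

$$z_t\le\frac{10}{A_t}+\frac{6N}{t+2}.$$

Let $t_0=\lceil24N\rceil$. Since $N\ge1$, we have $24\le t_0\le25N\le T$. For $t_0\le t\le T$ it follows that $z_t\le1/3$, that is, $\phi_t\le9$. For $t_0<t\le T$ we have $\eta_t\le2/27$. So (12) gives $\psi_t\le11$, and (11) gives $D_t\le33$.

*Step 2: the rate.* Put $h_t=\phi_t+|\pi_t|/2-1$. By (9), (10) and $|\pi_t|=(1-\eta_t)|\pi_{t-1}|+\eta_t\chi_t$,

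$$h_t\le(1-\eta_t)h_{t-1}+\eta_tr_t,\qquad r_t=D_t-1+\tfrac12\chi_t(1-\theta_t\rho_t^2).$$

If $\chi_t=0$, then $r_t\le0$ by (8). If $\chi_t=1$, then (8) gives

$$r_t\le\rho_t-\frac12-\frac{\theta_t\rho_t^2}{2}\le\frac{1-\theta_t}{2\theta_t}.$$

For $t>t_0$ we also have $r_t\le33$. Averaging these two bounds with weights $\theta_t$ and $1-\theta_t$ gives $r_t\le34(1-\theta_t)$.

Multiply the recursion by $A_t$ and sum over $t_0<t\le T$. Using $h_{t_0}\le9$ and Lemma 3,

$$h_T\le\frac{9A_{t_0}}{A_T}+\frac{68N}{T+2}\le\frac{9(t_0+2)+68N}{T+2}\le\frac{311N}{T+2}.$$

Finally, $\|v_i\|_R\le\frac12(p_i+\|v_i\|_R^2/p_i)$. The last ensemble therefore has value at most $\phi_T+|\pi_T|/2=1+h_T$, which proves (5). ∎

## B Proof of Corollaries 1 and 2

**Proof of Corollary 1:** Let $X^*$ minimize $F_\alpha$. Since $L\ge0$, the condition $\lambda S\ge F_\alpha^*$ implies $\gamma(X^*)\le\alpha S$.

Compute the spanning start $U_0$. If $U$ has $n$ columns in $\mathcal B$, then (7) applied to $UU^\top/n$ gives $|\det U|\le(\sqrt n/\alpha)^n|\det U_0|$. By Cramer's rule, every $u\in\mathcal B$ equals $U_0c$ with

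$$\|c\|_1\le M:=n(\sqrt n/\alpha)^n.$$

Minimize (1) with the dictionary fixed to $U_0$, and call the value $\bar f$. Expanding an optimal factorization of $X^*$ in this basis shows that $\bar f\le MF_\alpha^*$. If $\bar f=0$, stop. Otherwise put $a=\bar f/M$.

We maintain the invariant $a\le F_\alpha^*$, and let $\bar f$ denote the best value found so far. While $\bar f>8a$, run Algorithm 1 with $\lambda S=\sqrt{a\bar f}$ and $T\ge320N$. There are two outcomes.

- If the returned value exceeds $2\lambda S$, then Theorem 1 implies $F_\alpha^*>\lambda S$. Replace $a$ by $\lambda S$.
- Otherwise the new $\bar f$ is at most $2\lambda S$.

In both cases the ratio $r=\bar f/a$ becomes at most $2\sqrt r$, so $\log(r/4)$ is at least halved. The loop ends after $O(\iota)$ runs, each with $O(Kn\iota)$ rounds.

Now $\bar f\le8F_\alpha^*$. Make a last run with $\lambda S=\bar f$ and $T\ge2560N/\epsilon$, for which $T=O(Kn\iota/\epsilon)$ suffices. Return the best ensemble seen. If $\bar f\le F_\alpha^*$, the claim holds already. Otherwise Theorem 1 applies and gives a value of at most $F_\alpha^*+\epsilon\bar f/8\le(1+\epsilon)F_\alpha^*$. ∎

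**Proof of Corollary 2:** We use a volume comparison of the kind employed in [27]. Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $Q(\pi)$. Project the columns of $\pi$ onto its top $k$ eigenvectors, and let $\Delta$ be the largest absolute determinant of $k$ projected columns. By Cauchy–Binet,

$$q_k^k\le q_1\cdots q_k\le\Delta^2/k!.$$

The projection of $\mathcal B$ contains a cross-polytope of volume $2^k\Delta/k!$. It is also covered by $2^k$ balls, each of volume at most $\varepsilon_k^k(2\pi e/k)^{k/2}$. Thus $\Delta\le k!\,\varepsilon_k^k(2\pi e/k)^{k/2}$, which gives $q_k\le2\pi e\,\varepsilon_k^2\le18\varepsilon_k^2$. Consequently

$$\Gamma(\tau)\le\int_0^\infty\log\Big(1+\frac{18E^2}{\tau x^{1+2\nu}}\Big)dx=c_\nu(E^2/\tau)^{1/(1+2\nu)}.$$

Choose $\tau=E^2\big(640Kc_\nu/(\epsilon T)\big)^{1+2\nu}$ and $\lambda=\beta S\tau/K$. Then $N\le\epsilon T/320$, and Theorem 2 gives

$$L(X)-L(X^*)+\lambda\sum_i\|v_i\|_R\le(1+\epsilon)\lambda S.$$

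Both the excess loss and the penalty are nonnegative, so each is at most the right side. ∎

## C Proof of the Lower Bounds

**Proof of Theorem 3:** Write $u_{ij}=(e_i+e_j)/\sqrt2$, and put

$$Q=\frac2{n-2}\sum_{i<j}u_{ij}u_{ij}^\top=I+\frac{\mathbf 1\mathbf 1^\top}{n-2}.$$

This matrix has $n-1$ eigenvalues equal to $1$ and one in $[1,3]$. The factorization $I=\frac2{n-2}\sum_{i<j}u_{ij}(Q^{-1}u_{ij})^\top$ gives

$$\gamma(I)\le\tfrac12(\operatorname{tr}Q+\operatorname{tr}Q^{-1})\le n+1.$$

Hence

$$F^*\le L(I)+\lambda(n+1)\le2\lambda n. \tag{14}$$

Now write an ensemble as $\sum_{i=1}^k\sigma_ia_ib_i^\top$, with $\sigma_i\ge0$, $a_i\in\mathcal B$ and $\|b_i\|_2=1$. Let $A$ and $B$ have columns $\sqrt{\sigma_i}a_i$ and $\sqrt{\sigma_i}b_i$. Expanding the loss gives

$$f-L(I)-\lambda n=\frac12\|AB^\top-I\|_F^2+\frac\lambda2\|A-B\|_F^2+\frac\lambda2\sum_i\sigma_i(1-\|a_i\|_2^2). \tag{15}$$

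Let $s_1,\dots,s_n$ be the singular values of $A$, and let $W$ be obtained by replacing them with ones, so that $WW^\top=I$. In the singular bases of $A$, keep only the diagonal entries in the first two terms of (15). Since $\lambda\le1$,

$$\min_x\big\{(sx-1)^2+\lambda(s-x)^2\big\}=\frac{\lambda(s^2-1)^2}{s^2+\lambda}\ge\lambda(s-1)^2.$$

So these two terms total at least $\frac\lambda2\|A-W\|_F^2$.

Each $a_i$ is the mean of a distribution on the unit vectors $\pm u_{jl}$, and this distribution has variance $1-\|a_i\|_2^2$. One of these vectors, $\hat a_i$, therefore satisfies $\|a_i-\hat a_i\|_2^2\le1-\|a_i\|_2^2$. Let $\hat A$ have columns $\sqrt{\sigma_i}\hat a_i$, and put $\Delta=\|\hat A-W\|_F$. Then

$$f-L(I)-\lambda n\ge\frac\lambda2\big(\|A-W\|_F^2+\|A-\hat A\|_F^2\big)\ge\frac\lambda4\Delta^2. \tag{16}$$

We claim that $\Delta^2\ge n^2/(144k)$. Since $k\ge n$, we may assume $\Delta^2\le n/144$. View the columns of $\hat A$ as $k$ edges with weights $\sigma_i$ on $n$ vertices. The total weight is

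$$\|\hat A\|_F^2\ge(\sqrt n-\Delta)^2\ge0.84n.$$

The squared norm of a row is half the weighted degree of its vertex. Call a vertex *heavy* if this squared norm exceeds $2$. The rows of $W$ are unit vectors, and $x^2\le12(x-1)^2$ for $x\ge\sqrt2$. So the squared norms of the heavy rows total at most $12\Delta^2\le n/12$. The edges that touch a heavy vertex thus have weight at most $n/6$, and the remaining edges have weight at least $n/2$.

Let $H$ and $W_1$ be the restrictions of $\hat A$ and $W$ to the other rows. The matrix $HH^\top$ is entrywise nonnegative with row sums at most $4$, so $\|H\|_{\rm sp}\le2$. Therefore

$$\|HH^\top-I\|_F\le\|H(H-W_1)^\top\|_F+\|(H-W_1)W_1^\top\|_F\le3\Delta.$$

The matrix $HH^\top$ has at most $2k$ nonzero off-diagonal entries, and their sum is at least $n/2$. Cauchy–Schwarz gives $9\Delta^2\ge n^2/(8k)$, which proves the claim.

By (14), (16) and $k\le n^2/1152$,

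$$f-F^*\ge\lambda\Big(\frac{n^2}{576k}-1\Big)\ge\frac{\lambda n^2}{1152k}\ge\frac{n}{2304k}F^*.\qquad\blacksquare$$

**Proof of Proposition 1:** Let $J=K-1$, $d=\lfloor cn\rfloor$ and $\delta=1/128$. Draw independent uniformly random matrices $O_1,\dots,O_J\in\mathbb R^{n\times d}$ with orthonormal columns. For fixed unit vectors $x,y$ and $i\ne j$, the spherical cap bound gives

$$\Pr[\langle O_ix,O_jy\rangle>\delta/2]\le e^{-n\delta^2/8}.$$

Take a union bound over pairs $i\ne j$ and over two $\frac14$-nets of size at most $9^d$. For small enough $c$, it shows that some choice has $\|O_i^\top O_j\|_{\rm sp}\le\delta$ for all $i\ne j$.

Split vectors in $\mathbb R^{Jd}$ into $J$ blocks, and define the row norm through its dual:

$$(\|y\|_R^*)^2=\max_j\|y^{(j)}\|_2^2+\frac1J\|y\|_2^2.$$

This is at most $(1+1/J)\|y\|_2^2$. Half of it is therefore $\frac1{J+1}$-strongly convex with respect to $\|\cdot\|_R^*$, so the row norm is $K$-smooth. Comparing the dual norm with $\max_j\|y^{(j)}\|_2$ also gives

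$$\|v\|_R\le\sum_j\|v^{(j)}\|_2\le\sqrt2\,\|v\|_R.$$

Take $X^*=[O_1,\dots,O_J]$, so that $\gamma(X^*)\le Jd$. Consider a factorization $X^*=\sum_{i=1}^ku_iv_i^\top$ of cost at most $2Jd$.

Say that $u_i$ *serves* $j$ if $\|O_j^\top u_i\|_2>1/8$. If $u_i$ serves $s\ge1$ indices, then summing over those indices gives

$$\frac s{64}<\Big\|\sum_jO_jO_j^\top\Big\|_{\rm sp}\le1+s\delta,$$

so $s<128$. Let $k_j$ be the number of columns that serve $j$. Then $\sum_jk_j\le128k$.

We have $I_d=\sum_i(O_j^\top u_i)(v_i^{(j)})^\top$. Multiply on the left by the projector onto the orthogonal complement of the $k_j$ serving vectors $O_j^\top u_i$, and take traces. This gives $d-k_j\le\frac18\sum_i\|v_i^{(j)}\|_2$. Summing over $j$ yields $Jd-128k\le\frac{\sqrt2}{4}Jd$, so $k\ge Jd/256$. ∎

**Proof of Proposition 2:** Put $\tau=40\lambda$, $\Gamma=\Gamma(\tau)$ and $G(Q)=\log\det(I+Q/\tau)$. By concavity, $\Gamma\ge\Gamma(\lambda)/40\ge1$. Let $m=\lceil\Gamma\rceil\le2\Gamma$.

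Starting from $P_0=0$, choose $u_j\in\mathcal B$ to maximize $u^\top(P_{j-1}+\tau I)^{-1}u$, and set $P_j=P_{j-1}+u_ju_j^\top/m$. For the matrix $Q$ of any design, monotonicity and concavity give

$$G(Q)\le G(P_{j-1}+Q)\le G(P_{j-1})+\operatorname{tr}\big(Q(P_{j-1}+\tau I)^{-1}\big).$$

So the maximum that defines $u_j$ is at least $\Gamma-G(P_{j-1})$. As long as $G(P_{j-1})\le\Gamma/2$, the step increases $G$ by at least $\log(1+\Gamma/(2m))\ge0.4\Gamma/m$. Hence $G(P_m)\ge0.4\Gamma$.

Let $X^*=\frac1m[u_1,\dots,u_m]$. Then $\gamma(X^*)\le1$, $F(X^*)\le\lambda$ and $X^*X^{*\top}=P_m/m$. Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $P_m$, which are at most $r_C^2$. By the Eckart–Young theorem, any $X$ of rank at most $k$ satisfies

$$L(X)\ge\frac1{2m}\sum_{i>k}q_i\ge\frac\tau{2m}\Big(G(P_m)-k\log(1+r_C^2/\tau)\Big).$$

If $k$ is at most the stated bound, the last bracket is at least $0.2\Gamma$. Then $f\ge L(X)\ge\tau/20=2\lambda\ge F(X^*)+\lambda$. ∎

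## D Proof of Theorem 4

We use two published facts. A lower semicontinuous definable function has finitely many Clarke critical values [28]. A definable family of finite sets has uniformly bounded cardinality [25].

Let $u_i$ and $v_i^\top$ be the columns of $U$ and the rows of $V$. Put $X=UV$ and $\Lambda=-\nabla L(X)$. Stationarity means that, for every $i$,

$$\Lambda v_i\in\lambda\,\partial\big(\tfrac12\|\cdot\|_C^2\big)(u_i),\qquad\Lambda^\top u_i\in\lambda\,\partial\big(\tfrac12\|\cdot\|_R^2\big)(v_i). \tag{17}$$

The function $g$ is the sum of a continuously differentiable function and a finite convex function, so (17) is also the condition for Clarke criticality. It implies $u_i^\top\Lambda v_i=\lambda\|u_i\|_C^2=\lambda\|v_i\|_R^2$, and therefore

$$g(U,V)=L(X)+\langle\Lambda,X\rangle. \tag{18}$$

By the conic Carathéodory theorem, $X=\sum_ic_iu_iv_i^\top$ with all $c_i\ge0$ and at most $nm$ of them nonzero. Replace each pair by $(\sqrt{c_i}u_i,\sqrt{c_i}v_i)$. This preserves $X$, $\Lambda$ and (17), and by (18) it preserves the value of $g$. After deleting or adding zero pairs, we obtain a stationary point with exactly $nm$ pairs.

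Thus the stationary values *at all widths* are critical values of a single definable function. They form a finite set. For a definable family of losses, its size is bounded uniformly over the family and over $\lambda$.

Consider the stationary point at the end of a round. If $\gamma^\circ(\Lambda)\le\lambda$, then convexity and (18) give, for every $Y$,

$$F(Y)\ge L(Y)+\langle\Lambda,Y\rangle\ge L(X)+\langle\Lambda,X\rangle=g(U,V)\ge F(X).$$

So $X$ is optimal. Otherwise the oracle supplies unit vectors $u,v$ with $u^\top\Lambda v=\gamma^\circ(\Lambda)>\lambda$. Appending $(\sqrt s\,u,\sqrt s\,v)$ changes $g$ by $-s(\gamma^\circ(\Lambda)-\lambda)+o(s)$. The line search therefore decreases $g$ strictly, and the next round ends at a smaller stationary value. The number of such rounds is at most the size of the finite set above. ∎
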